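# A convex asymptotic-preserving loss based on a least emission principle for gray radiative transfer equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-squares losses used to train asymptotic-preserving neural networks for the gray radiative transfer equations (GRTEs) are nonconvex, even as functions of the unknown fields. We show that this nonconvexity can be removed exactly. If the material is allowed to emit at least as much as a black body, the admissible fields form a convex set, and the physical solution has the least cumulative emission at every place and time. This principle gives a convex loss whose unique minimizer is the solution of the nonlinear GRTEs. The penalty weight is independent of the Knudsen number, and the excess loss controls the error in strong norms, uniformly in the Knudsen number. The results hold on any finite time interval, for space-dependent opacity, inflow and reflecting boundaries, and measurable data between positive constants. On a linear trial space, training becomes a single second-order cone program that uses no labeled data.

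## 1. Introduction

The GRTEs couple a transport equation for photons to a material energy equation through the emission law $T^4$. When the Knudsen number $\epsilon$ is small, they reduce to a nonlinear diffusion equation [2]. Asymptotic-preserving (AP) schemes, such as those of [3, 4], capture limits of this kind without resolving the mean free path.

Asymptotic-preserving neural networks (APNNs) [5] build the same property into a least-squares loss. For linear transport such losses are convex in the unknown fields, and their stability as $\epsilon\to0$ is studied in [6, 7]. Li, Jiang, Sun, Xu and Zhou [1] constructed a micro-macro loss for the nonlinear GRTEs. They bounded the squared error by the loss, with a constant of order $e^{C/\epsilon^2}$. In their experiments the loss trained well on linear and stationary problems but poorly on some nonlinear time-dependent ones, so they added temperature labels computed by a conventional scheme. Later methods for the GRTEs [8, 9] keep a nonlinear least-squares loss.

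In the micro-macro system of [1], the nonlinearity occurs only once, in a scalar equation, and it is convex. This suggests a question: *do the nonlinear GRTEs admit an AP loss that is convex in the unknown fields?*

Two general approaches to convex training are known. Quasilinearization and successive convex approximation [10, 11] solve a sequence of convex subproblems, while the problem itself stays nonconvex. The methods of Brenier [12] and Acharya [13] pass to a dual problem, from which the solution must be recovered. Mirebeau and Stampfli [14] analyze a discretization of this kind for the quadratic porous medium equation with smooth positive periodic data. We know of no exact convex formulation of the time-dependent GRTEs, even for fixed $\epsilon$.

In this work we answer the question affirmatively, with the same unknowns and residuals as in [1]. We keep only the positive part of the nonlinear residual, take the square root of the loss, and add a linear term that measures the emitted energy. We prove that the resulting functional is exact and controls the error, with constants independent of $\epsilon$. We also prove that its minimizer over a trial space is accurate whenever that space contains a field with small least-squares loss and bounded nonnegative temperature.

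Several ideas come from other settings. Bounding a convex nonlinearity by its tangents goes back to Kalaba [15]. Our principle is analogous to the convex formulation of stochastic control [16] and to the least action principle for sandpiles [17]. Exact penalties are classical [18]. The main work here is to bound the Lagrange multipliers uniformly in $\epsilon$, although the solution has initial and boundary layers. For this we prove a kinetic counterpart of the duality estimate of Pierre and Schmitt [19]. We also use a barrier built from the usual diffusion expansion [20], and the time-translation argument of Alt and Luckhaus [21].

Section 2 recalls the model, and Section 3 constructs the loss. Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

## 2. The GRTEs and micro-macro decomposition

### 2.1. The gray radiative transfer equations

Let $\tau=(0,t_f)$, $Q=\tau\times D$, $K=Q\times S^2$ and $0<\epsilon\le1$. All integrals over $S^2$ use the normalized measure, and $\langle\cdot\rangle$ is the angular average. Let $a$ be the radiation constant, $c$ the speed of light and $C_v$ the constant heat capacity. We measure time in units of $1/c$, temperature in units of $\theta=(C_v/a)^{1/3}$, and intensity in units of $ac\theta^4/4\pi$. With $\mathcal A=\epsilon^2\partial_t+\epsilon\,\Omega\cdot\nabla$ and opacity $\sigma=\sigma(r)$, the GRTEs read

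$$
\mathcal AI=\sigma(T^4-I),\qquad \epsilon^2\partial_tT=\sigma(\langle I\rangle-T^4),\qquad (I,T)|_{t=0}=(I_0,T_0). \tag{2.1}
$$

The domain $D$ is a bounded connected open set with smooth boundary in $\mathbb R^d\times\mathbb T^{3-d}$, where $0\le d\le3$. This includes slabs and the torus, with periodicity built into the fields. We write $\partial D$ as a disjoint union $\Sigma_{\rm in}\cup\Sigma_{\rm re}$. Each part is a union of components and may be empty.

Let $n$ be the outer normal, $\Gamma=\tau\times\partial D\times S^2$ and $\Gamma_\pm=\{\pm\,\Omega\cdot n>0\}$. Superscripts indicate the part of the boundary. The boundary conditions are

$$
I=I_B\ \text{ on }\Gamma^{\rm in}_-,\qquad I(\Omega)=I(\Omega')\ \text{ on }\Gamma^{\rm re}_-,\qquad \Omega'=\Omega-2(\Omega\cdot n)n. \tag{2.2}
$$

### 2.2. The micro-macro decomposition and the diffusion limit

Write $I=\rho+\epsilon g$, with $\rho=\rho(t,r)$. Following [1], the residuals of a field $u=(\rho,g,T)$ are

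$$
\begin{aligned}
r_1&=\partial_t(\rho+T)+\langle\Omega\cdot\nabla g\rangle,\\
r_2&=\epsilon^2\partial_tg+\epsilon\,\Omega\cdot\nabla g-\epsilon\langle\Omega\cdot\nabla g\rangle+\Omega\cdot\nabla\rho+\sigma g,\\
r_3&=\epsilon^2\partial_tT+\sigma(T^4-\rho),\qquad r_4=\langle g\rangle,\\
r_5&=I-I_B\ \text{ on }\Gamma^{\rm in}_-,\qquad r_5=\big(I(\Omega)-I(\Omega')\big)/\epsilon\ \text{ on }\Gamma^{\rm re}_-,\\
r_6&=I(0)-I_0,\qquad r_7=T(0)-T_0 .
\end{aligned} \tag{2.3}
$$

On the reflecting boundary, $r_5$ is simply $g(\Omega)-g(\Omega')$. For $\epsilon=0$, the equations $r_1=r_2=r_3=0$ give the diffusion limit

$$
\partial_t(T+T^4)=\nabla\cdot\Big(\frac1{3\sigma}\nabla T^4\Big). \tag{2.4}
$$

## 3. Convex asymptotic-preserving losses

Norms without a subscript are $L^2$ norms, and $f_\pm=\max(\pm f,0)$. We work in the linear spaces

$$
\begin{aligned}
Y&=\{f\in L^\infty(K):\ \mathcal Af\in L^\infty(K)\},\\
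X&=\{(\rho,g,T)\text{ bounded}:\ \rho+\epsilon g\in Y,\ \ \partial_tT,\ \partial_t\langle g\rangle\in L^\infty(Q)\}.
\end{aligned}
$$

The space $X$ contains all $C^1$ fields and all bounded solutions of (2.1). No sign condition is imposed on its elements.

### 3.1. The least-squares loss fails to be convex

With unit weights, the loss analyzed in [1] is

$$
L^\epsilon_{\rm APNNs}(u)=\sum_{i=1}^7\|r_i\|^2 .
$$

It can have spurious local minima on a linear trial space that contains the exact solution. Take a torus of unit volume, $\sigma=10$, $t_f=1/2$ and $I_0=T_0=1$. On the line of constant fields $u=(y,0,y)$,

$$
L^\epsilon_{\rm APNNs}=50(y^4-y)^2+2(y-1)^2 .
$$

The solution is $y=1$. The loss has value $2$ and slope $-4$ at $y=0$, and it exceeds $10$ at $y=1/2$. So for every $\epsilon$ it has a second local minimum in $(0,1/2)$.

### 3.2. The least emission loss

Define the *emission* and the *cumulative emission* of $u\in X$ by

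$$
B=\rho-\frac{\epsilon^2}{\sigma}\partial_tT,\qquad W(t,r)=\int_0^tB(s,r)\,ds .
$$

Both are linear in $u$. Direct substitution in (2.3) gives

$$
\begin{aligned}
\mathcal AI+\sigma(I-B)&=\epsilon^2r_1+\epsilon r_2, &\qquad r_3&=\sigma(T^4-B),\\
\epsilon^2\partial_tT&=\sigma(\langle I\rangle-B)-\epsilon\sigma r_4, & \langle r_2\rangle&=\epsilon^2\partial_tr_4+\sigma r_4 .
\end{aligned} \tag{3.1}
$$

Also $r_1=\epsilon^{-2}\langle\mathcal AI\rangle+\partial_tT-\epsilon\partial_tr_4$, so every element of $X$ has bounded residuals.

We relax the emission law $B=T^4$ to $B\ge T^4$ and charge for emission:

$$
L^\epsilon_{\rm cvx}(u)=\int_Qe^{-t}B+\Lambda\,\mathcal R(u),\qquad
\mathcal R(u)=\Big(\|(r_3)_+\|^2+\sum_{i\ne3}\|r_i\|^2\Big)^{1/2}. \tag{3.2}
$$

The function $(r_3)_+$ is nonnegative and pointwise convex in $u$, and the other residuals are affine. Hence $\mathcal R$ and $L^\epsilon_{\rm cvx}$ are convex on $X$ for every $\Lambda>0$. At $\epsilon=0$, the interior constraints become

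$$
\partial_t(\rho+T)=\nabla\cdot\Big(\frac1{3\sigma}\nabla\rho\Big),\qquad \rho\ge T^4 .
$$

This is the same relaxation applied to (2.4), so the loss is formally AP.

### 3.3. Discretization of the loss function

Let $u$ range over a finite-dimensional linear space of $C^1$ fields, such as splines or networks with frozen hidden layers. Replace the integrals by quadratures with positive weights. At each interior node, replace $(r_3)_+$ by a variable $\xi$ subject to

$$
T^2\le y,\qquad y^2\le z,\qquad \xi\ge\sigma(z-B),\qquad \xi\ge0 .
$$

Minimizing the empirical loss is then a second-order cone program. The label term $\sum_i|T(t_i,r_i)-T_i|^2$ of [1] can be added without losing convexity, but none of our results needs it.

## 4. The convergence analysis

**Assumption 4.1.** The opacity $\sigma(r)$ is smooth and positive on $\overline D$. The data are measurable, and there are constants $0<T_{\min}\le T_{\max}$ such that

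$$
T_{\min}\le T_0\le T_{\max},\qquad T_{\min}^4\le I_0,\,I_B\le T_{\max}^4 .
$$

**Remark 4.1.** The data may be anisotropic, incompatible and far from equilibrium. Problem (2.1)–(2.2) has a solution $(I^*,T^*)$ obeying the same bounds (see Appendix A.1). Let $u^*\in X$ be the corresponding field, with $\rho^*=\langle I^*\rangle$ and $B^*=(T^*)^4$. A tilde denotes an error, as in $\widetilde T=T-T^*$. Unless stated otherwise, all constants, including those in $\lesssim$, depend only on $D$, the splitting of $\partial D$, $t_f$, $\sigma$, $T_{\min}$ and $T_{\max}$. In particular, they do not depend on $\epsilon$ or $u$.

**Theorem 4.1 (least emission principle).** *If $u\in X$ and $\mathcal R(u)=0$, then for every $t\in[0,t_f]$,*

$$
\int_0^tB(s,r)\,ds\ \ge\ \int_0^tT^*(s,r)^4\,ds\qquad\text{for a.e. }r\in D. \tag{4.1}
$$

*More generally, there is a constant $C_0$ such that every $u\in X$ satisfies*

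$$
\sup_{0\le t\le t_f}\|\widetilde W(t)_-\|_{L^1(D)}\le C_0\,\mathcal R(u). \tag{4.2}
$$

A convex combination of solutions satisfies $\mathcal R=0$ for the same combination of the data. Thus (4.1) also shows that $W^*(t,r)$ is a convex function of $(I_0,T_0,I_B)$.

**Theorem 4.2 (exactness and error bounds).** *Let $\Lambda\ge\Lambda_0:=2C_0+1$. Then $u^*$ is the unique minimizer of $L^\epsilon_{\rm cvx}$ on $X$, for every $\epsilon\in(0,1]$. For $u\in X$, the excess loss $\mathcal E=L^\epsilon_{\rm cvx}(u)-L^\epsilon_{\rm cvx}(u^*)$ satisfies*

$$
\mathcal R(u)+\|\widetilde W\|_{L^1(Q)}+\|\widetilde W(t_f)\|_{L^1(D)}\lesssim\mathcal E, \tag{4.3}
$$

$$
\|I-I^*\|_{L^1(K)}+\|T-T^*\|_{L^1(Q)}\lesssim\epsilon^{-2}\mathcal E, \tag{4.4}
$$

$$
\|I-I^*\|_{L^1(K)}+\|T-T^*\|_{L^2(Q)}\lesssim\mathcal E^{1/6}+\mathcal E. \tag{4.5}
$$

*If $\Sigma_{\rm in}=\emptyset$ and $\partial_tT^*\le\kappa(t)$ for some nonnegative $\kappa\in L^1(\tau)$, then (4.5) holds with $1/2$ in place of $1/6$. The constant then also depends on $\|\kappa\|_{L^1}$.*

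The next theorem compares the convex problem with the global minimum of the nonconvex loss.

**Theorem 4.3 (trial spaces).** *Let $\Lambda\ge\Lambda_0$ and $M\ge T_{\max}$, and let $V\subset X$ be a finite-dimensional subspace. Then $L^\epsilon_{\rm cvx}$ attains its minimum on $V$, and every local minimizer $u_V$ is global. There is a constant $C_M$, independent of $\epsilon$ and $V$, such that*

$$
\mathcal E(u_V)\le(C_M+\Lambda)\,\inf\big\{L^\epsilon_{\rm APNNs}(u)^{1/2}:\ u\in V,\ 0\le T\le M\big\}. \tag{4.6}
$$

*Suppose that $V_k$ are such subspaces and that every smooth field is the $C^1$ limit of a sequence $u_k\in V_k$. Then for each fixed $\epsilon$, the minimizers $u_{V_k}$ converge to $u^*$ in the norms of (4.5).*

The last hypothesis holds for suitable growing spans of $\tanh$ neurons, since these approximate $C^1$ functions on compact sets together with their first derivatives [22]. Periodic variables enter through their sines and cosines.

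**Remark 4.2.** The value of $\Lambda_0$ need not be known. For $\eta>0$, the loss

$$
L_\eta=\mathcal R^2+\eta\int_Qe^{-t}B
$$

is convex and differentiable. Since $\eta\Lambda_0\mathcal R\le\mathcal R^2+\eta^2\Lambda_0^2/4$, the estimates (4.3)–(4.5) hold with $\mathcal E$ replaced by $\eta^{-1}\big(L_\eta(u)-L_\eta(u^*)\big)+\eta\Lambda_0^2/4$.

The three theorems are proved in Appendices A, B and C.

## 5. Conclusion

For temperature-independent opacity, the nonlinear GRTEs are equivalent to a convex minimization problem in the micro-macro variables. One penalty weight and one error bound serve all Knudsen numbers, including in the presence of initial and boundary layers.

The convexity is in the fields, so training hidden layers remains a nonconvex problem in the weights. We have not estimated quadrature errors or run numerical experiments, and we do not claim that the exponent $1/6$ is optimal. Temperature-dependent opacity is not covered, because it makes $r_2$ nonlinear.

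## Appendix A. Proof of Theorem 4.1

### A.1. Transport preliminaries

We use the following standard facts about bounded solutions of transport equations (see [23]). A function $f\in Y$ is Lipschitz along almost every characteristic of $\mathcal A$. It has bounded traces on $\Gamma$ and on each time slice. The product and chain rules hold in $Y$, as does Green's formula

$$
\int_{t_1}^{t_2}\!\!\int_D\langle\mathcal Af\rangle=\epsilon^2\Big[\int_D\langle f\rangle\Big]_{t_1}^{t_2}+\epsilon\int_{\Gamma\cap\{t_1<t<t_2\}}(\Omega\cdot n)f. \tag{A.1}
$$

Time primitives of elements of $Y$ belong to $Y$, and boundary traces commute with time integration. The equation $\mathcal Af+\sigma f=F$, with bounded source and data and boundary conditions of type (2.2), has a unique solution in $Y$. It is obtained by integrating along characteristics and iterating over reflections.

Picard iteration then solves every system

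$$
\mathcal Af+\sigma f=\alpha y+F,\qquad \epsilon^2\partial_ty+\beta y=\gamma\langle f\rangle+G
$$

with bounded sources and bounded measurable coefficients $\alpha,\beta,\gamma\ge0$ on $Q$.

These systems obey a *comparison principle*. Suppose that $F$, $G$, the initial data and the inflow are nonnegative, and that $f(\Omega)\ge f(\Omega')$ on $\Gamma^{\rm re}_-$. Then $f,y\ge0$. Indeed, $\int_\Gamma(\Omega\cdot n)f_-^2\ge0$ on every time interval, so (A.1) and Gronwall's inequality give $\|f_-(t)\|^2+\|y_-(t)\|^2=0$. The change $(t,\Omega)\mapsto(-t,-\Omega)$ gives the same statements for backward systems, with $\Gamma_+$ in place of $\Gamma_-$.

To construct $(I^*,T^*)$, replace $T^4$ outside $[T_{\min},T_{\max}]$ by a nondecreasing Lipschitz extension and apply Picard iteration. Comparison with the constant equilibria gives the bounds in Remark 4.1, so the result solves (2.1).

### A.2. Uniform bounds for the multipliers

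Fix $s\in(0,t_f]$, a measurable function $w:D\to[0,1]$, and a measurable function $m:Q\to[m_0,m_1]$ with $m_0>0$. In the rest of this appendix, time integrals are over $(0,s)$, and $Q_s=(0,s)\times D$. Solve backward in time

$$
-\mathcal Aq+\sigma q=\sigma mp,\qquad-\epsilon^2\partial_tp+\sigma mp=\sigma\langle q\rangle,\qquad q(s)=0,\quad p(s)=w, \tag{A.2}
$$

with $q=0$ on $\Gamma^{\rm in}_+$ and $q(\Omega)=q(\Omega')$ on $\Gamma^{\rm re}$. By comparison, $q,p\ge0$. Set

$$
\psi=\int_t^sq,\qquad\phi=\int_t^smp .
$$

Then $\psi$ satisfies the same boundary conditions as $q$, and integrating (A.2) in time gives

$$
\mathcal A\psi=\sigma(\psi-\phi),\qquad\sigma(\langle\psi\rangle-\phi)=\epsilon^2(p-w). \tag{A.3}
$$

**Lemma A.1.** *With constants depending also on $m_0$ and $m_1$, but not otherwise on $s$, $w$ or $m$,*

$$
0\le\psi,\phi\le m_1t_f,\qquad\|\psi-\phi\|\lesssim\epsilon,\qquad\|p\|\lesssim1,\qquad\psi\lesssim\epsilon\ \text{ on }\Gamma^{\rm in}.
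$$

*Proof. Step 1: the pointwise bound.* By (A.3), the pair $(\psi,\phi)$ solves

$$
-\mathcal A\psi+\sigma(\psi-\phi)=0,\qquad-\epsilon^2\partial_t\phi+\sigma m(\phi-\langle\psi\rangle)=\epsilon^2mw, \tag{A.4}
$$

and vanishes at $t=s$. The pair with both components equal to $m_1(s-t)$ is a supersolution. This proves the first bound.

*Step 2: the energy bound.* Formula (A.1) applied to $\psi^2$ gives $\int_{Q_s}\sigma\langle(\psi-\phi)\psi\rangle\le0$. Using (A.3) and $p,\phi\ge0$, we get

$$
\int_{Q_s}\sigma\langle(\psi-\phi)^2\rangle\le-\int_{Q_s}\sigma\phi(\langle\psi\rangle-\phi)=\epsilon^2\int_{Q_s}\phi(w-p)\lesssim\epsilon^2 .
$$

*Step 3: the bound for $p$.* By (A.2), $\langle\mathcal Aq\rangle+\epsilon^2\partial_tp=0$. Since $\int_\Gamma(\Omega\cdot n)q\le0$,

$$
\int_D(\langle q\rangle+p)(0)\le\int_Dw\le|D|. \tag{A.5}
$$

Write $\check f(\Omega)=f(-\Omega)$. From (A.3) and $\partial_t\psi=-q$,

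$$
\mathcal A\check\psi=-2\epsilon^2\check q-\sigma(\check\psi-\phi).
$$

In particular, $\check\psi\in Y$. The product rule gives

$$
\begin{aligned}
\langle\mathcal A(q\check\psi)\rangle&=\sigma\big(\langle q\rangle\phi-mp\langle\psi\rangle\big)-2\epsilon^2\langle q\check q\rangle,\\
\epsilon^2\partial_t(p\phi)&=\sigma(mp-\langle q\rangle)\phi-\epsilon^2mp^2 .
\end{aligned}
$$

Adding these and using (A.3), we obtain

$$
\epsilon^{-2}\langle\mathcal A(q\check\psi)\rangle+\partial_t(p\phi)=mpw-2mp^2-2\langle q\check q\rangle .
$$

The product $q\check\psi$ vanishes on all of $\Gamma^{\rm in}$ and is invariant under reflection on $\Gamma^{\rm re}$. It therefore produces no boundary term in (A.1). By Step 1 and (A.5),

$$
2\int_{Q_s}\big(mp^2+\langle q\check q\rangle\big)=\int_D\big(\langle q\check\psi\rangle+p\phi+w\phi\big)(0)\le2m_1t_f|D| .
$$

Since $q\check q\ge0$, it follows that $\|p\|^2\le m_1t_f|D|/m_0$.

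*Step 4: the boundary bound.* Suppose $\Sigma_{\rm in}\ne\emptyset$. Let $h$ be the smooth solution of

$$
-\nabla\cdot\Big(\frac{\nabla h}{3\sigma}\Big)=2,\qquad h=0\ \text{ on }\Sigma_{\rm in},\qquad\partial_nh=1\ \text{ on }\Sigma_{\rm re}.
$$

By the maximum principle, $h\ge0$. The functions

$$
h_1=\frac{\Omega\cdot\nabla h}{\sigma},\qquad h_2=\frac{\Omega\cdot\nabla h_1+2}{\sigma}
$$

have zero angular average. With $C_h=\|h_1\|_\infty+\|h_2\|_\infty$, put

$$
\Psi=h+\epsilon h_1+\epsilon^2h_2+\epsilon C_h\ge0,\qquad\Phi=\langle\Psi\rangle+\epsilon^2/\sigma .
$$

Then

$$
-\mathcal A\Psi+\sigma(\Psi-\Phi)=\epsilon^2-\epsilon^3\,\Omega\cdot\nabla h_2,\qquad\sigma m(\Phi-\langle\Psi\rangle)=\epsilon^2m .
$$

On $\Gamma^{\rm re}_+$ we have $|\Omega-\Omega'|=2\,\Omega\cdot n$, so

$$
\Psi(\Omega)-\Psi(\Omega')\ge(\Omega\cdot n)\big(2\epsilon/\sigma-C\epsilon^2\big).
$$

Thus $(\Psi,\Phi)$ is a supersolution of (A.4) when $\epsilon$ is at most some constant $\epsilon_0$. In that case $\psi\le\Psi\le2C_h\epsilon$ on $\Gamma^{\rm in}$. For $\epsilon>\epsilon_0$, the bound follows from Step 1. ∎

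### A.3. The duality identity

**Lemma A.2.** *For every $u\in X$, with constants as in Lemma A.1,*

$$
\Big|\int_Dw\,\widetilde W(s)-\int_{Q_s}p\,(\widetilde B-m\widetilde T)\Big|\lesssim\sum_{i\ne3}\|r_i\| .
$$

*Proof.* The errors satisfy the two equations on the left of (3.1). Together with (A.3), these give

$$
\begin{aligned}
\langle\mathcal A(\widetilde I\psi)\rangle&=\epsilon^2r_1\langle\psi\rangle+\epsilon\langle r_2\psi\rangle+\sigma\widetilde B\langle\psi\rangle-\sigma\phi\langle\widetilde I\rangle,\\
\epsilon^2\partial_t\big((\widetilde T-\epsilon r_4)\phi\big)&=\sigma\phi(\langle\widetilde I\rangle-\widetilde B)-\epsilon\langle r_2\rangle\phi-\epsilon^2mp(\widetilde T-\epsilon r_4).
\end{aligned}
$$

The second line uses the formula for $\langle r_2\rangle$ in (3.1). We add the two lines, divide by $\epsilon^2$, and use (A.3) and (A.1). The result is

$$
\begin{aligned}
\int_Dw\widetilde W(s)-\int_{Q_s}p(\widetilde B-m\widetilde T)
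={}&\int_{Q_s}\Big(r_1\langle\psi\rangle+\Big\langle r_2\frac{\psi-\phi}\epsilon\Big\rangle+\epsilon mp\,r_4\Big)\\
&+\int_D\Big(\langle r_6\psi(0)\rangle+\big(r_7-\epsilon r_4(0)\big)\phi(0)\Big)\\
&+\int_{\Gamma^{\rm in}_-}|\Omega\cdot n|\,r_5\frac\psi\epsilon+\int_{\Gamma^{\rm re}_-}|\Omega\cdot n|\,r_5\psi .
\end{aligned}
$$

Lemma A.1 bounds every term except the one containing $r_4(0)$. For that term, the identity $\epsilon^2\partial_t(r_4^2)=2r_4(\langle r_2\rangle-\sigma r_4)$ gives

$$
\epsilon^2\|r_4(0)\|^2\le\epsilon^2\|r_4(t)\|^2+C\big(\|r_2\|^2+\|r_4\|^2\big).
$$

Averaging over $t\in\tau$ yields

$$
\epsilon\|r_4(0)\|\lesssim\|r_2\|+\|r_4\|, \tag{A.6}
$$

which completes the proof. ∎

### A.4. Completion of the proof

Take $m=4(T^*)^3$, $m_0=4T_{\min}^3$ and $m_1=4T_{\max}^3$. For every real $T$,

$$
T^4-(T^*)^4-m\widetilde T=\widetilde T^2\big((T+T^*)^2+2(T^*)^2\big).
$$

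Let $Z$ be this quantity plus $(r_3)_-/\sigma$. Since $r_3=\sigma(T^4-B)$,

$$
\widetilde B-m\widetilde T=Z-(r_3)_+/\sigma,\qquad Z\ge2T_{\min}^2\,\widetilde T^2. \tag{A.7}
$$

Lemma A.2 and the bound $\|p\|\lesssim1$ give a constant $C_0$ such that

$$
\int_Dw\,\widetilde W(s)\ge\int_{Q_s}pZ-C_0\mathcal R(u)\ge-C_0\mathcal R(u). \tag{A.8}
$$

Choosing $w$ as the indicator of $\{\widetilde W(s)<0\}$ proves (4.2), and hence (4.1). ∎

## Appendix B. Proof of Theorem 4.2

We keep $m$ and $Z$ from Appendix A.4.

### B.1. Exactness and the kinetic estimate

Let $\nu=e^{-s}ds+e^{-t_f}\delta_{t_f}$, which is a probability measure on $[0,t_f]$. Integration by parts and (4.2) give

$$
\int_Qe^{-t}\widetilde B=\int\!\Big(\int_D\widetilde W(s)\Big)d\nu(s)\ge\int\|\widetilde W(s)\|_{L^1}\,d\nu(s)-2C_0\mathcal R .
$$

Adding $\Lambda\mathcal R$ proves (4.3).

If $f\in Y$ and $\mathcal Af+\sigma f=F$, then $\mathcal A|f|+\sigma|f|\le|F|$. By (A.1),

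$$
\|f\|_{L^1}\lesssim\|F\|_{L^1}+\|f(0)\|_{L^1}+\|f\|_{L^1(\Gamma^{\rm in}_-)}+\|f(\Omega)-f(\Omega')\|_{L^1(\Gamma^{\rm re}_-)} .
$$

We apply this to $\widetilde I$ and to $J=\int_0^t\widetilde I$. The latter solves

$$
\mathcal AJ+\sigma J=\sigma\widetilde W+\epsilon^2r_6+\int_0^t(\epsilon^2r_1+\epsilon r_2). \tag{B.1}
$$

Using (4.3), we obtain

$$
\|\widetilde I\|_{L^1}\lesssim\|\widetilde B\|_{L^1}+\mathcal E,\qquad\|J\|_{L^1}\lesssim\mathcal E. \tag{B.2}
$$

Since $\int_Q\widetilde B=\int_D\widetilde W(t_f)$, integrating (A.7) gives

$$
\|\widetilde T\|^2\lesssim\int_QZ\lesssim\mathcal E+\Big|\int_Qm\widetilde T\Big|. \tag{B.3}
$$

By (A.7) and (B.3), $\|\widetilde B\|_{L^1}\lesssim\mathcal E+\|\widetilde T\|_{L^1}$. Therefore

$$
\|\widetilde I\|_{L^1}\lesssim\mathcal E+\|\widetilde T\|_{L^1}, \tag{B.4}
$$

and it remains to estimate the temperature.

Integrating the material equation in (3.1) gives

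$$
\epsilon^2\widetilde T=\epsilon^2r_7+\sigma(\langle J\rangle-\widetilde W)-\epsilon\sigma\int_0^tr_4 .
$$

Hence $\|\widetilde T\|_{L^1}\lesssim\epsilon^{-2}\mathcal E$, which proves (4.4). By (B.3) we also have

$$
\|\widetilde T\|^2\lesssim\epsilon^{-2}\mathcal E. \tag{B.5}
$$

By (4.3), $\mathcal E\ge0$. If $\mathcal E=0$, then $I=I^*$, $T=T^*$ and $\langle g\rangle=0$, so $u=u^*$. This proves that $u^*$ is the unique minimizer.

### B.2. Regularity of the solution above the mean free path

To remove the factor $\epsilon^{-2}$, we approximate $m$ in (B.3) by a smooth function.

**Lemma B.1.** *For $\epsilon\le\ell\le1$ there is $m_\ell\in C_c^\infty(Q)$ such that*

$$
\|m-m_\ell\|^2\lesssim\ell,\qquad|\partial_t^i\nabla^jm_\ell|\lesssim\ell^{-2i-j}\quad(i+j\le2).
$$

*Proof.* We may assume that $\ell$ is small, since otherwise $m_\ell=0$ works. Only the exact solution occurs in this proof, so we drop the stars. Put

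$$
v=(I-B)/\epsilon,\qquad j=\langle\Omega v\rangle,\qquad N=\ell^{-1/2}.
$$

Note that $|\epsilon v|\lesssim1$. Choose a smooth cutoff $0\le\chi\le1$ that vanishes within distance $2\ell$ of $\partial Q$, equals $1$ at distance at least $4\ell$ from $\partial Q$, and satisfies $|\nabla_{t,r}\chi|\lesssim1/\ell$. Then $\|1-\chi^2\|^2_{L^2(Q)}\lesssim\ell$ and $\|\nabla_{t,r}\chi\|\lesssim N$.

*Step 1: local entropy bound.* Equation (2.1) implies

$$
\partial_t\Big(\tfrac12\langle I^2\rangle+\tfrac15T^5\Big)+\tfrac12\nabla\cdot\langle\Omega\,v\,(I+B)\rangle+\sigma\langle v^2\rangle=0 .
$$

Testing with $\chi^2$ gives $\|\chi v\|^2\lesssim1+N\|\chi v\|$. Hence $\|\chi v\|\lesssim N$.

*Step 2: regularity in space.* The first moment of the transport equation and the material equation read

$$
\tfrac13\nabla B=-\sigma j-\epsilon\nabla\cdot\langle\Omega\otimes\Omega\,v\rangle-\epsilon^2\partial_tj,\qquad\epsilon\partial_tB=\sigma m\langle v\rangle .
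$$

Let $b=\chi^2B$, extended by zero. By Step 1 and $|\epsilon v|\lesssim1$,

$$
\nabla b=f_0+\epsilon\nabla\cdot f_1+\epsilon^2\partial_tf_2,\qquad\epsilon\partial_tb=f_3,\qquad\|f_i\|\lesssim N .
$$

Take the Fourier transform in $(t,r)$, with dual variables $(\omega,k)$, and put $F=\sum_i|\hat f_i|$. Then

$$
|k||\hat b|\le(1+\epsilon|k|+\epsilon^2|\omega|)F,\qquad\epsilon|\omega||\hat b|\le F .
$$

Use the first inequality where $\epsilon^2|\omega|\le1$, and the second elsewhere. In both cases $|k||\hat b|\le(2+\epsilon|k|)F$.

Let $b_1$ be the mollification of $b$ in $r$ at scale $\ell$. The Fourier multiplier $\mu(k)$ of the mollifier satisfies $|\mu|\lesssim(1+\ell|k|)^{-1}$ and $|1-\mu|\lesssim\min(1,\ell|k|)$. Since $\epsilon\le\ell$,

$$
\|\nabla b_1\|\lesssim N,\qquad\|b-b_1\|\lesssim\ell N=\ell^{1/2}. \tag{B.6}
$$

*Step 3: regularity in time.* Let $e=\chi^2(T+B+\epsilon\langle v\rangle)$. Conservation of energy gives

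$$
\partial_te=-\nabla\cdot(\chi^2j)+f_4,\qquad f_4=2\chi j\cdot\nabla\chi+(T+\langle I\rangle)\,\partial_t(\chi^2),
$$

and $\|f_4\|_{L^1}\lesssim N^2$. Let $\delta f=f(\cdot+s)-f$ be a time difference with $|s|\le\ell^2$. Then

$$
\Big|\int\delta e\,\delta b_1\Big|\lesssim|s|\big(\|\chi^2j\|\,\|\nabla b_1\|+\|f_4\|_{L^1}\|b_1\|_\infty\big)\lesssim\ell .
$$

Since $B=T^4$, we have $\delta(T+B)=\alpha\,\delta B$ with $1\le\alpha\le1+1/m_0$. Consequently

$$
\delta e=\alpha\,\delta b_1+\Big(\alpha\,\delta(b-b_1)+\epsilon\,\delta(\chi^2\langle v\rangle)+O(|\delta\chi|)\Big).
$$

By (B.6), Step 1 and $|\delta\chi|\lesssim\ell$, the bracket has $L^2$ norm $\lesssim\ell^{1/2}$. Thus $\|\delta b_1\|^2\lesssim\ell+\ell^{1/2}\|\delta b_1\|$, which gives $\|\delta b_1\|^2\lesssim\ell$.

*Step 4: the approximation.* Let $b_2$ be the mollification of $b_1$ in $t$ at scale $\ell^2$. Then $b_2\in C_c^\infty(Q)$, $\|B-b_2\|^2_{L^2(Q)}\lesssim\ell$, and $b_2$ satisfies the stated derivative bounds. Fix a smooth function $H$ with $H(0)=0$ and $H(y)=4y^{3/4}$ on $[T_{\min}^4,T_{\max}^4]$. Then $m_\ell=H(b_2)$ has the required properties. ∎

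### B.3. The uniform estimate

Put $G=\int_0^t\langle\Omega\widetilde g\rangle=\langle\Omega J\rangle/\epsilon$. Integrate the definition of $r_1$ in time, and take the first moment of (B.1). This gives, in distributions,

$$
\widetilde T=-\partial_t\langle J\rangle-\nabla\cdot G+e_1,\qquad
\sigma G=-\epsilon\partial_t\langle\Omega J\rangle-\nabla\cdot\langle\Omega\otimes\Omega\,J\rangle+e_2,
$$

where

$$
e_1=\langle r_6\rangle+r_7+\epsilon\big(r_4-r_4(0)\big)+\int_0^tr_1,\qquad e_2=\epsilon\langle\Omega r_6\rangle+\int_0^t\langle\Omega r_2\rangle .
$$

By (A.6), (4.3) and (B.2), the $L^1$ norms of $e_1$, $e_2$ and $J$ are $\lesssim\mathcal E$. Eliminate $G$ and test with $m_\ell$. For $\epsilon\le\ell\le1$,

$$
\Big|\int_Qm_\ell\widetilde T\Big|\lesssim(\ell^{-2}+\epsilon\ell^{-3})\,\mathcal E\lesssim\ell^{-2}\mathcal E .
$$

By (B.3) and Lemma B.1, $\|\widetilde T\|^2\lesssim\ell^{-2}\mathcal E+\ell^{1/2}\|\widetilde T\|$. Hence

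$$
\|\widetilde T\|^2\lesssim\ell^{-2}\mathcal E+\ell .
$$

By (B.5), this inequality also holds for $0<\ell<\epsilon$. For $\mathcal E>0$, we choose $\ell=\min(1,\mathcal E^{1/3})$ and use (B.4) to obtain (4.5).

### B.4. The improved exponent

Suppose that $\Sigma_{\rm in}=\emptyset$ and $\partial_tT^*\le\kappa(t)$. Take $s=t_f$ and $w=1$ in (A.2). Set

$$
E(t)=\exp\Big(\frac3{T_{\min}}\int_t^{t_f}\kappa\Big),\qquad f=Eq,\qquad y=Emp .
$$

Since $\partial_tm\le3\kappa m/T_{\min}$ and $p,q\ge0$,

$$
-\mathcal Af+\sigma(f-y)\ge0,\qquad-\epsilon^2\partial_ty+\sigma m(y-\langle f\rangle)\ge0,
$$

with $f(t_f)=0$ and $y(t_f)\ge m_0$. Define

$$
\lambda=2m_1\max\sigma,\qquad c_0=m_0\min\Big(\frac12,\frac{\min\sigma}\lambda\Big),\qquad z=e^{-\lambda(t_f-t)/\epsilon^2}.
$$

For the pair $\big(c_0(1-z),\ c_0+(m_0-c_0)z\big)$, the two left-hand sides above are

$$
z(c_0\lambda-\sigma m_0)\le0\qquad\text{and}\qquad z\big(\sigma mm_0-\lambda(m_0-c_0)\big)\le0 .
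$$

This pair has final value $(0,m_0)$, so comparison gives $y\ge c_0$. Thus $p\ge c_0/(m_1E(0))$. Now (A.7), (A.8) and (4.3) give $\|\widetilde T\|^2\lesssim E(0)\,\mathcal E$, and (B.4) completes the proof. ∎

## Appendix C. Proof of Theorem 4.3

The expression $\|I\|_{L^1}+\|T\|_{L^1}+\|\langle g\rangle\|$ is a norm on $X$. By (4.3) and (4.4), the convex function $L^\epsilon_{\rm cvx}$ is therefore coercive on $V$. So it attains its minimum, and every local minimizer is global.

Let $u\in V$ satisfy $0\le T\le M$. Apply Lemmas A.1 and A.2 with $w=1$ and the secant slope

$$
m=T^3+T^2T^*+T(T^*)^2+(T^*)^3\in[T_{\min}^3,\,4M^3].
$$

For this choice, $\widetilde B-m\widetilde T=-r_3/\sigma$. Hence, for every $s$,

$$
\Big|\int_D\widetilde W(s)\Big|\le C_M\,L^\epsilon_{\rm APNNs}(u)^{1/2}.
$$

Integrating against $\nu$ and using $\mathcal R^2\le L^\epsilon_{\rm APNNs}$ gives $\mathcal E(u)\le(C_M+\Lambda)L^\epsilon_{\rm APNNs}(u)^{1/2}$. Since $\mathcal E(u_V)\le\mathcal E(u)$, this proves (4.6).

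For the last assertion, fix $\epsilon$ and take $M=T_{\max}+1$. The loss $L^\epsilon_{\rm APNNs}$ is continuous in the $C^1$ norm. By (4.5) and (4.6), it suffices to find smooth fields with $T_{\min}\le T\le T_{\max}$ and arbitrarily small least-squares loss.

The set $Q$ is a Lipschitz domain. Translate $(I^*,T^*)$ locally inward, mollify in $(t,r)$, and join the pieces with a partition of unity. Then mollify in $\Omega$ at a sufficiently fine scale. These operations preserve the pointwise bounds, and translations in $(t,r)$ commute with $\mathcal A$ and $\partial_t$. We thus obtain smooth pairs $(I_k,T_k)$ with

$$
(I_k,\ \mathcal AI_k,\ T_k,\ \partial_tT_k)\to(I^*,\ \mathcal AI^*,\ T^*,\ \partial_tT^*)\quad\text{in }L^2 .
$$

In particular, $T_k(0)\to T_0$ in $L^2$.

Next apply (A.1) to $\zeta\,(I_k-I^*)^2$. First take $\zeta=t(t_f-t)\,\Omega\cdot n$, with $n$ extended smoothly into $D$. Then take $\zeta=(t_f-t)\zeta_0(r)$, with $0\le\zeta_0\in C_c^\infty(D)$. These choices show that the boundary and initial traces of $I_k-I^*$ tend to zero in measure. Being uniformly bounded, they also tend to zero in $L^2$.

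Finally, put $\rho_k=\langle I_k\rangle$ and $g_k=(I_k-\rho_k)/\epsilon$. Then $r_4=0$ and $r_1=\epsilon^{-2}\langle\mathcal AI_k\rangle+\partial_tT_k\to0$ in $L^2$. By (3.1), $r_2$ and $r_3$ also tend to zero. Hence $L^\epsilon_{\rm APNNs}(\rho_k,g_k,T_k)\to0$. ∎
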